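# The probability of diverging components in the Candecomp/Parafac model for tall Gaussian $I\times J\times 2$ arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real $I\times J\times 2$ array, the best fitting generalized Schur decomposition (GSD) of size $R$ is the limit point of the Candecomp/Parafac (CP) approximations with $R$ components. Groups of diverging CP components appear in it as Jordan blocks. We ask how likely the different Jordan forms are when the entries of the array are independent standard normal, $R\ge 2$ is fixed, and $J\to\infty$. For $I\ge J^{7/3}$, we show that the GSD has at most $R-q$ distinct eigenvalues with probability at most $J^{-q/6+o(1)}$. Hence, a best rank-$R$ approximation exists with probability tending to one. For $I\ge J^5$, we show that every partition of $R$ into Jordan block sizes occurs with probability at least $J^{-C}$, where $C$ depends only on $R$. In this range, diverging components are therefore polynomially rare and not exponentially rare. The exact exponent is left open. The upper bound extends to any fixed number $K$ of slices, with exponent $q(K-1)/6$.

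**Key words.** canonical decomposition, low-rank tensor approximations, diverging components, generalized Schur decomposition, random matrices

**AMS subject classifications.** 15A22, 15A69, 60B20, 60G15, 62H25

## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang [5] and Harshman [10] writes a real $I\times J\times K$ array as

$$\underline Z=\sum_{h=1}^R a_h\circ b_h\circ c_h+\underline E, \tag{1.1}$$

where $\circ$ is the outer product. Minimizing the Frobenius norm of $\underline E$ amounts to finding a best rank-$R$ approximation of $\underline Z$. De Silva and Lim [6] showed that the minimum can fail to exist on a set of positive volume. When it fails, every minimizing sequence has components whose norms tend to infinity; see Krijnen, Dijkstra, and Stegeman [11]. These are called diverging components.

For $K=2$, Stegeman and De Lathauwer [22] proposed to fit instead the generalized Schur decomposition (GSD)

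$$X_k=Q_aT_kQ_b^T,\qquad k=1,\dots,K, \tag{1.2}$$

to the slices $Z_k$ of $\underline Z$. Here $Q_a$ and $Q_b$ have $R$ orthonormal columns, and the $T_k$ are upper triangular. An optimal GSD always exists. The Jordan form of $T_2T_1^{-1}$ has $p$ blocks of size one, which are the nondiverging CP components, and $r$ larger blocks, which are the limits of groups of diverging components. Table 8.1 of [22] records the frequencies of $(p,r)$ for small random arrays. For size $10\times8\times2$ and $R=6$, diverging components occurred in 43 of 49 runs. The authors also noticed that they are less frequent for smaller $R$. This suggests a question: what happens to these frequencies when $R$ is fixed and the array becomes large?

Earlier results do not decide this. Stegeman [19] conjectured that, for $2\le R<\min(I,J)$, existence and nonexistence of an optimal CP solution both hold on sets of positive volume. He pursued this in [21], partly under an assumption on second-order optimality conditions. Stegeman and Friedland [23] gave a criterion for existence when $R=2$. Evert and De Lathauwer [9] guaranteed existence in explicit neighborhoods of rank-$R$ arrays, whereas an array of pure noise is far from having low rank. Over the complex field, existence holds almost everywhere [16]. The closest probabilistic result is that of Bergqvist and Forrester [2]. They computed the probability that a Gaussian $J\times J\times2$ array has an exact CP decomposition with $J$ components, and found that it decays exponentially in $J^2$.

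We answer the question for tall Gaussian arrays, meaning $I\ge J^{7/3}$. This is the situation of many subjects measured on $J$ variables at a few occasions. With $R$ fixed, the distribution of $(p,r)$ concentrates at $(R,0)$, and $p+r\le R-q$ has probability at most $J^{-q/6+o(1)}$. On the other hand, for $I\ge J^5$, every Jordan form keeps a probability that is at least a negative power of $J$.

The difficulty is that solutions with coinciding eigenvalues fit as well as the others to leading order. The outcome is decided by the upper tail of the largest eigenvalue of a random matrix. Roughly speaking, the mixtures of the two slices provide $J^{1/6}$ independent attempts at a large eigenvalue. A solution with $R$ distinct eigenvalues uses the $R$ best attempts, while a group of diverging components needs one attempt to succeed several times. The proof requires tail bounds with the correct constant in the exponent, uniformly over the triangular matrices in (1.2). We obtain them from Slepian's inequality [18] applied to exponential moments, a device that Stojnic [24] used for ground state energies. The scale $(\log J)^{2/3}$ that appears is familiar from the work of Paquette and Zeitouni [14] on minors of Gaussian matrices.

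Section 2 states the results. Section 3 reduces the problem to one about a symmetric Gaussian matrix. Upper and lower bounds for the fit are proved in sections 4 and 5. In section 6 we show that every Jordan form occurs, and section 7 is a discussion.

Throughout, $R,K\ge2$ are fixed and $J$ is large. The letter $C$ denotes constants that do not depend on $I$ or $J$. The Frobenius, spectral, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. An event holds *with overwhelming probability* (w.o.p.) if, for every $a>0$, it has probability at least $1-J^{-a}$ for large $J$.

## 2. The number of distinct eigenvalues of the optimal solution

Let $\mathcal S$ be the closure of the set of $I\times J\times K$ arrays of rank at most $R$. For $K=2$, this is the set of arrays of the form (1.2); see [22] and Stegeman [20]. For every $K$, each array in $\mathcal S$ has the form (1.2), by [22, Lemma 4.3(i)] and compactness.

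For $\underline X\in\mathcal S$, let $\nu(\underline X)$ be the number of pairwise nonproportional linear factors of

$$\det T(x),\qquad T(x)=x_1T_1+\dots+x_KT_K.$$

We set $\nu(\underline X)=0$ if this polynomial is zero, that is, if all mixtures of the slices have rank less than $R$. Otherwise $\underline X$ determines the column spaces of $Q_a$ and $Q_b$, so $\nu$ is well defined. For $K=2$ and nonsingular $T_1$, it is the number of distinct eigenvalues of $T_2T_1^{-1}$. In particular, $\nu\le p+r$.

**LEMMA 2.1.** *If $\underline X\in\mathcal S$ and $\nu(\underline X)=R$, then $\underline X$ has rank $R$ and an essentially unique CP decomposition.*

*Proof.* Choose $x$ with $T(x)$ nonsingular. For an array of rank $R$, the matrices $T_kT(x)^{-1}$ are simultaneously diagonalizable, and so they commute. By passing to a limit, they also commute for $\underline X$. Since $\nu=R$, some $T(y)T(x)^{-1}$ has $R$ distinct real eigenvalues. Its eigenvectors diagonalize every $T_kT(x)^{-1}$. This gives a CP decomposition with independent vectors $a_h$, independent vectors $b_h$, and pairwise nonproportional vectors $c_h$. Kruskal's theorem [12] gives uniqueness. $\square$

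From now on, $\underline Z$ has independent standard normal entries and $\underline X$ is its nearest point in $\mathcal S$. As for any closed set, the nearest point is almost surely unique. Thus CP has an optimal solution if and only if $\underline X$ has rank at most $R$. Put

$$t_J=\Big(\frac{K-1}{4}\log J\Big)^{2/3}.$$

**THEOREM 2.2.** *Fix $R,K\ge2$, and let $J\to\infty$ with $I\ge J^{7/3}$.*

(i) *For $q=1,\dots,R-1$,*
$$\mathbb P\big(\nu(\underline X)\le R-q\big)\le J^{-q(K-1)/6+o(1)}.$$
*In particular, CP has an essentially unique optimal solution with probability at least $1-J^{-(K-1)/6+o(1)}$.*

(ii) *The fitted sum of squares is*
$$\|\underline X\|^2=RI+R\sqrt I\,\big(2\sqrt J+\theta_J\,t_JJ^{-1/6}\big),$$
*where $\theta_J\to1$ in probability.*

**THEOREM 2.3.** *Let $K=2$, fix $R\ge2$, and let $R=m_1+\dots+m_n$ with positive integers $m_j$. There is a constant $C=C(R)$ such that, for large $J$ and $I\ge J^5$, the following event has probability at least $J^{-C}$. In the GSD of $\underline X$, the matrix $T_1$ is nonsingular, and $T_2T_1^{-1}$ has $n$ distinct eigenvalues with one Jordan block each, of sizes $m_1,\dots,m_n$.*

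If some $m_j\ge2$, then $T_2T_1^{-1}$ is not diagonalizable and $\underline X$ has rank larger than $R$. Hence, for $K=2$, fixed $R\ge2$, and $I\ge J^5$,

$$J^{-C}\le\mathbb P(\text{CP has no optimal solution})\le J^{-1/6+o(1)}. \tag{2.1}$$

## 3. From tall arrays to symmetric Gaussian matrices

### 3.1. The CP problem in terms of projectors

Let $Z=[Z_1|\dots|Z_K]$ and

$$\widetilde W=(Z^TZ-I\cdot I_{KJ})/\sqrt I.$$

Consider the orthogonal projectors onto $R$-dimensional subspaces of $\mathbb R^{KJ}$ that are spanned by Kronecker products $c\otimes b$, with $c\in\mathbb R^K$ and $b\in\mathbb R^J$. Let $\mathcal D$ be the closure of this set.

An array belongs to $\mathcal S$ if and only if the rows of its unfolding lie in the range of some $\Pi\in\mathcal D$. Therefore, the unfolding of $\underline X$ is $Z\widehat\Pi$, where $\widehat\Pi$ maximizes $\operatorname{tr}(\widetilde W\Pi)$ over $\mathcal D$, and

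$$\|\underline X\|^2=RI+\sqrt I\,\operatorname{tr}(\widetilde W\widehat\Pi). \tag{3.1}$$

By a *core* we mean a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ of $R\times R$ matrices with $\sum_k\Gamma_k^T\Gamma_k=I_R$. For a core and a $J\times R$ matrix $U$, put

$$Y(U,\Gamma)=\begin{bmatrix}U\Gamma_1\\ \vdots\\ U\Gamma_K\end{bmatrix},\qquad \Sigma=\sum_k\Gamma_k\Gamma_k^T.$$

Note that $\operatorname{tr}\Sigma=R$. Every $\Pi\in\mathcal D$ can be written as

$$\Pi=YY^T,\qquad Y=Y(U,\Gamma),\qquad U^TU=I_R, \tag{3.2}$$

with upper triangular $\Gamma_k$. To see this, take QR-decompositions of $[b_1|\dots|b_R]$ and of $[c_1\otimes b_1|\dots|c_R\otimes b_R]$, and pass to limits.

We define $\nu(\Pi)$ as in section 2, using $\det\sum_kx_k\Gamma_k$. For $\Pi=\widehat\Pi$ we have $X_k=(ZY)\Gamma_k^TU^T$, and $Z$ almost surely has full column rank. Thus $\nu(\underline X)=\nu(\widehat\Pi)$. Moreover, if $\Gamma_1$ is nonsingular, then so is $T_1$, and $T_2T_1^{-1}$ is similar to $\Gamma_2\Gamma_1^{-1}$.

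Let $\gamma_{jh}\in\mathbb R^K$ contain the $(j,h)$ entries of an upper triangular core. Since $\sum_j\|\gamma_{jh}\|^2=1$ and $\sum_h\|\gamma_{jh}\|^2=\Sigma_{jj}$, we have

$$\sum_{j<h}\|\gamma_{jh}\|^2\le\sum_{j\le h}(h-j)\|\gamma_{jh}\|^2=\sum_jj(1-\Sigma_{jj})\le C\|\Sigma-I_R\|. \tag{3.3}$$

### 3.2. Facts on random matrices

A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent and centered normal, with variance 2 on the diagonal and 1 above it. We order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. We use three published results.

**(F1)** *Tridiagonal models* [7]. A GOE matrix of order $n$ has the eigenvalue distribution of the symmetric tridiagonal matrix with diagonal entries $\sqrt2\,\xi_i$ and off-diagonal entries $e_i$. Here the $\xi_i$ are standard normal, $e_i\sim\chi_{n-i}$, and all are independent. For a standard Gaussian $I\times n$ matrix $Z$ with $I\ge n$, the matrix $Z^TZ$ has the eigenvalue distribution of the tridiagonal matrix with diagonal entries $d_i^2+e_{i-1}^2$ and off-diagonal entries $d_ie_i$. Here $e_0=0$, and the $d_i\sim\chi_{I-i+1}$ are independent of each other and of the $e_i$.

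**(F2)** *Rigidity* [8]. Let $[x_j,2]$ have mass $j/J$ under the semicircle law on $[-2,2]$. For a GOE matrix of order $J$ and any $\varepsilon>0$, w.o.p. $|\lambda_j-\sqrt Jx_j|\le J^{-1/6+\varepsilon}$ for all $j$.

**(F3)** *Relaxation* [3, Theorem 2.8]. Consider the Ornstein–Uhlenbeck process of symmetric $J\times J$ matrices that takes $A$, in time $t$, to $e^{-t/2}A+\sqrt{1-e^{-t}}\,G$ with $G$ an independent GOE matrix. Its eigenvalues solve Dyson's stochastic differential equation. Take two solutions that start from GOE spectra and are driven by the same Brownian motions. For $\varepsilon>0$ and $0<t\le1$, w.o.p. their largest coordinates at time $t$ differ by at most $J^{-1/2+\varepsilon}/t$. (In [3], one solution starts from a generalized Wigner matrix. Compare both of ours with such a solution.)

We also need a normal approximation. If $B$ is a Brownian motion in $\mathbb R^n$, then $\|B_1\|^2=n+2\int_0^1\|B_t\|\,dw_t$ for a scalar Brownian motion $w$. Put $\xi=\sqrt2\int_0^1\sqrt t\,dw_t$, which is standard normal. By the Burkholder–Davis–Gundy inequality, each moment of $\|B_1\|^2-n-\sqrt{2n}\,\xi$ is bounded uniformly in $n$. Hence, for $n\ge J/2$, there is a coupling in which w.o.p.

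$$|\chi_n^2-n-\sqrt{2n}\,\xi|\le J^{1/10},\qquad|\chi_n-\sqrt n-\xi/\sqrt2|\le J^{-1/3}. \tag{3.4}$$

**LEMMA 3.1.** *For $I\ge J^{7/3}$, the matrix $\widetilde W$ can be coupled with a GOE matrix $W$ of order $KJ$ so that $\|\widetilde W-W\|_2\le CJ^{-1/6}$ w.o.p.*

*Proof.* Use the same $e_i$ in both models of (F1), and couple $d_i$ with $\xi_i$ by (3.4). W.o.p., $e_i\le C\sqrt J$ and $|d_i-\sqrt I|\le\sqrt J$ for all $i$. Then

$$(d_i^2+e_{i-1}^2-I)/\sqrt I=\sqrt2\,\xi_i+O(J/\sqrt I),\qquad d_ie_i/\sqrt I=e_i+O(J/\sqrt I).$$

The two tridiagonal matrices thus differ by $O(J/\sqrt I)$ in spectral norm. Conjugate both by the same independent Haar orthogonal matrix. $\square$

The next lemma uses the test function of Ramírez, Rider, and Virág [17]. For tail estimates of this kind with $n=1$, see also [1].

**LEMMA 3.2.** *Fix $n\ge1$, and let $t\to\infty$ with $t=O((\log J)^{2/3})$. For a GOE matrix of order $J$,*

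$$\mathbb P\big(\lambda_n\ge2\sqrt J+tJ^{-1/6}\big)\ge\exp\big(-(2n/3+o(1))\,t^{3/2}\big).$$

*Proof.* Let $f\ge0$ be smooth, with compact support in $(0,\infty)$ and $\int f^2=1$. Put $\delta=\sqrt tJ^{-1/3}$, and let $v$ be the unit vector proportional to $(f(\delta i))_{i\le J}$. Let $A$ be the tridiagonal GOE model. Apply (3.4) to its first $O(1/\delta)$ off-diagonal entries. W.o.p., $v^TAv$ is within $2J^{-1/3}$ of a normal variable with mean

$$2\sum_iv_iv_{i+1}\sqrt{J-i}=2\sqrt J-\Big(\int f'^2+o(1)\Big)tJ^{-1/6}$$

and variance $2\sum v_i^4+2\sum v_i^2v_{i+1}^2=(4+o(1))\delta\int f^4$. This variable exceeds $2\sqrt J+(t+1)J^{-1/6}$ with probability $\exp(-(\kappa+o(1))t^{3/2})$, where

$$\kappa=\Big(1+\int f'^2\Big)^2\Big/\Big(8\int f^4\Big).$$

The function $\operatorname{sech}(x)/\sqrt2$ has $\int f'^2=\int f^4=1/3$, and so $\kappa=2/3$. By truncating and translating it, we can bring $\kappa$ arbitrarily close to $2/3$.

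Now take $n$ translates of $f$ with separated supports. The corresponding normal variables are independent, and the compression of $A$ to the $n$ vectors is diagonal. The minimax principle gives the claim. $\square$

## 4. Upper bounds for the fit

From here on, $W$ is a GOE matrix of order $KJ$. We put $\beta=(\log J/J)^{1/3}$ and

$$\Phi_n=\sup\{\operatorname{tr}(W\Pi):\Pi\in\mathcal D,\ \nu(\Pi)\le n\}.$$

Slepian's inequality [18] concerns two centered Gaussian vectors with equal variances. If the covariances of the first are at least those of the second, then the first is at least as likely to lie coordinatewise below any given vector. It extends by approximation to continuous processes on compact sets.

**LEMMA 4.1.** *Let the $KJ\times R$ matrices $Y_\tau$ and the numbers $\phi_\tau$ depend continuously on $\tau$ in a compact set, with $Y_\tau^TY_\tau=D$ for all $\tau$. Let $G$ be a standard Gaussian $KJ\times R$ matrix. For $s\ge0$,*

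$$\mathbb E\exp\max_\tau\big[s\operatorname{tr}(Y_\tau^TWY_\tau)+\phi_\tau\big]\le e^{-s^2\|D\|^2}\,\mathbb E\exp\max_\tau\big[2s\langle GD^{1/2},Y_\tau\rangle+\phi_\tau\big].$$

*Proof.* Let $\xi$ be an independent standard normal variable. Compare the processes $\operatorname{tr}(Y_\tau^TWY_\tau)+\sqrt2\|D\|\xi$ and $2\langle GD^{1/2},Y_\tau\rangle$. The difference of their covariances is

$$2\|Y_\tau^TY_{\tau'}\|^2+2\|D\|^2-4\operatorname{tr}(DY_\tau^TY_{\tau'})=2\|Y_\tau^TY_{\tau'}-D\|^2.$$

This is nonnegative and vanishes for $\tau=\tau'$. Apply Slepian's inequality and integrate out $\xi$. $\square$

For $s\ge0$, define

$$u(s)=\frac s2+\sqrt{J+\frac{s^2}4},\qquad h(s)=\frac{s\,u(s)}2-\frac J2\log\Big(1-\frac s{u(s)}\Big).$$

Then $h(0)=0$ and $h'(s)=u(s)\le\sqrt J+s/2+s^2/(8\sqrt J)$. Since $\chi_J\le u/2+\chi_J^2/(2u)$, we obtain

$$\log\mathbb E\,e^{s\chi_J}\le h(s)\le s\sqrt J+\frac{s^2}4+\frac{s^3}{24\sqrt J}. \tag{4.1}$$

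The factor $e^{-s^2\|D\|^2}$ in Lemma 4.1 will offset the quadratic term of (4.1), leaving the cubic term to determine the tail.

### 4.1. A bound for all cores

Our first bound has unspecified constants, but it holds for all cores, triangular or not. Its leading term is of the type found in Lehner's norm formula [13]. The linear term is included for use in section 6.

**PROPOSITION 4.2.** *Let $H$ be a standard Gaussian $J\times3R$ matrix independent of $W$. For every $a>0$ there is a $C_0$ such that the following holds with probability at least $1-J^{-a}$. For all $U\in\mathbb R^{J\times R}$, all cores $\Gamma$, and all $L\in\mathbb R^{3R\times R}$,*

$$\frac{\operatorname{tr}(Y^TWY)+2\langle HL,U\rangle}{\sqrt J}\le2\|V^{1/2}E^{1/2}\|_*+\beta\|L\|^2+C_0\beta^2\big(\|U\|^2+\|L\|^2\big), \tag{4.2}$$

*where $Y=Y(U,\Gamma)$, $E=U^TU$, $D=Y^TY$, and $V=\sum_k\Gamma_kD\Gamma_k^T+L^TL$.*

*Proof.* By homogeneity, we may assume $\operatorname{tr}E+\|L\|^2=1$. First fix $(E,\Gamma,L)$. This also fixes $D=\sum_k\Gamma_k^TE\Gamma_k$. Let $\Psi$ be the maximum of the numerator in (4.2) over all $U$ with $U^TU=E$.

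Apply Lemma 4.1 conditionally on $H$, and let $G_k$ be the $J\times R$ blocks of $G$. The comparison process is $2\langle G',U\rangle$, where

$$G'=\sum_kG_kD^{1/2}\Gamma_k^T+HL.$$

The rows of $G'$ are independent with covariance $V$, and $\max_U\langle G',U\rangle=\|G'E^{1/2}\|_*$. Let $\sigma_i$ be the singular values of $V^{1/2}E^{1/2}$, which are bounded by a constant. After a fixed rotation, the columns of $G'E^{1/2}$ are independent, with lengths distributed as $\sigma_i\chi_J$. The nuclear norm is at most the sum of these lengths. Also,

$$\sum_i\sigma_i^2=\operatorname{tr}(EV)=\|D\|^2+\operatorname{tr}(EL^TL)\le\|D\|^2+\|L\|^2.$$

Hence, (4.1) gives

$$\log\mathbb E\,e^{s\Psi}\le2s\sqrt J\sum_i\sigma_i+s^2\|L\|^2+Cs^3/\sqrt J.$$

Take $s=\beta\sqrt J$. As $\beta^3J=\log J$, Markov's inequality shows that (4.2), with $C_0-1$ in place of $C_0$, fails for this triple with probability at most $J^{C-C_0}$.

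The triples $(E^{1/2},\Gamma,L)$ have a $J^{-3}$-net with at most $J^C$ points. Write $U=\widehat UE^{1/2}$ with $\widehat U^T\widehat U=I_R$. W.o.p., $\|W\|_2+\|H\|_2\le C\sqrt J$. Moving to the nearest point of the net, with $\widehat U$ fixed, then changes each side of (4.2) by $O(J^{-3/2})=o(\beta^2)$. A union bound with $C_0$ large proves the proposition. $\square$

Take $E=I_R$ and $L=0$, so that $V=\Sigma$. Since $2\operatorname{tr}\Sigma^{1/2}=2R-\|\Sigma^{1/2}-I_R\|^2$, the event of Proposition 4.2 implies, for every $\Pi$ of the form (3.2),

$$\operatorname{tr}(W\Pi)\ge2R\sqrt J\quad\Longrightarrow\quad\|\Sigma-I_R\|\le C\beta. \tag{4.3}$$

### 4.2. A bound for cores with few eigenvalues

By (3.3) and (4.3), only nearly diagonal cores can give a good fit. For these we keep track of the constant in the exponent.

**PROPOSITION 4.3.** *For fixed $\theta>0$ and $1\le n\le R$,*

$$\mathbb P\Big(\Phi_n\ge R\big(2\sqrt J+\theta t_JJ^{-1/6}\big)\Big)\le J^{(K-1)(n-R\theta^{3/2})/6+o(1)}.$$

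*Proof.* Put $t=\theta t_J$, $s=\sqrt tJ^{1/6}$, and $u=u(2s)$. Let $\mathcal G_0$ be the set of diagonal cores whose vectors $\gamma_{11},\dots,\gamma_{RR}$ lie on at most $n$ lines. It is a finite union of Lipschitz images of a product of $n$ unit spheres of $\mathbb R^K$. Let $\mathcal G$ be the set of cores at distance at most $C\sqrt\beta$ from $\mathcal G_0$. By (3.3) and (4.3), with $a$ large, it suffices to bound

$$\Psi=\max\{\operatorname{tr}(Y^TWY):Y=Y(U,\Gamma),\ U^TU=I_R,\ \Gamma\in\mathcal G\}.$$

Both $\sqrt\beta$ and $1/s$ equal $J^{-1/6+o(1)}$, and the cores lie in a space of fixed dimension. Hence, $\mathcal G$ can be partitioned into $J^{n(K-1)/6+o(1)}$ cells of diameter at most $1/s$.

We use Lemma 4.1 with $D=I_R$. Put $\widehat G=[G_1|\dots|G_K]$ and $\widehat\Gamma=[\Gamma_1|\dots|\Gamma_K]$, and let $P_\Gamma$ be the orthogonal projector onto the row space of $\widehat\Gamma$. On $\mathcal G$, the matrix $\widehat\Gamma\widehat\Gamma^T=\Sigma$ is close to $I_R$. Therefore $P_\Gamma$ has rank $R$ and is Lipschitz in $\Gamma$. Since $\|U\widehat\Gamma\|^2=R$,

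$$2s\langle G,Y\rangle=2s\langle\widehat GP_\Gamma,U\widehat\Gamma\rangle\le sRu+\frac su\operatorname{tr}(\widehat G^T\widehat GP_\Gamma). \tag{4.4}$$

Fix a cell, and let $P_0$ be the projector of one of its cores. At $P_0$, the exponential of the right-hand side of (4.4) has expectation exactly $e^{Rh(2s)}$. Normalize this exponential to a probability density. Under the resulting measure, the rows of $\widehat G$ are independent and centered normal with covariance $I_{KR}+\kappa P_0$, where $\kappa=2s/(u-2s)\in(0,1)$.

Put $\Xi=\widehat G^T\widehat G-J(I_{KR}+\kappa P_0)$. We have $\operatorname{tr}P_\Gamma=R$ and $\operatorname{tr}(P_0P_\Gamma)\le R$. So, throughout the cell,

$$\frac su\operatorname{tr}\big(\widehat G^T\widehat G(P_\Gamma-P_0)\big)\le\frac su\operatorname{tr}\big(\Xi(P_\Gamma-P_0)\big)\le\frac{C\|\Xi\|}{\sqrt J}.$$

Under the new measure, each of the $K^2R^2$ entries of $\Xi$ is a sum of $J$ independent, centered, uniformly subexponential variables. Thus $\exp(C\|\Xi\|/\sqrt J)$ has bounded expectation, and the cell contributes at most $Ce^{Rh(2s)}$. Summing over the cells and using (4.1), we get

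$$\mathbb E\,e^{s\Psi}\le J^{n(K-1)/6+o(1)}e^{Rh(2s)-Rs^2}\le J^{n(K-1)/6+o(1)}\exp\big(2Rs\sqrt J+Rt^{3/2}/3\big).$$

By Markov's inequality, $\Psi\ge R(2\sqrt J+tJ^{-1/6})$ has probability at most $J^{n(K-1)/6+o(1)}\exp(-\frac23Rt^{3/2})$. Finally, $\frac23t^{3/2}=\frac16\theta^{3/2}(K-1)\log J$. $\square$

## 5. The fit of nondiverging components

For a unit vector $c\in\mathbb R^K$, put $W(c)=(c\otimes I_J)^TW(c\otimes I_J)$. This is a GOE matrix of order $J$. The entries of $W(c)$ and $W(c')$ have correlation $(c^Tc')^2$. We first find a large eigenvalue in every region of the sphere, and then show that the corresponding eigenvectors are nearly orthogonal.

**LEMMA 5.1.** *Let $\Omega$ be a nonempty open subset of the unit sphere, and let $0<\theta<1$. There is a deterministic set $\mathcal C\subset\Omega$ of at most $J^K$ points such that w.o.p.*

$$\max_{c\in\mathcal C}\lambda_1(W(c))\ge2\sqrt J+\theta t_JJ^{-1/6}.$$

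*Proof.* Choose $0<\varepsilon<(1-\theta^{3/2})/6$, and put $\tau=J^{-1/3+2\varepsilon}$. There are $M=J^{(K-1)(1/6-\varepsilon)+o(1)}$ points $c_i\in\Omega$ with $(c_i^Tc_j)^2\le1-\tau$ for $i\ne j$. Let $A_0,\dots,A_M$ be independent GOE matrices of order $J$. Apply Slepian's inequality to $b^TW(c_i)b$, indexed by $i$ and the unit vector $b$. It shows that $\max_i\lambda_1(W(c_i))$ stochastically dominates

$$\max_{1\le i\le M}\lambda_1\big(\sqrt{1-\tau}\,A_0+\sqrt\tau\,A_i\big).$$

The spectra of these $M$ matrices can be realized by $M$ solutions of Dyson's equation at time $-\log(1-\tau)$. They start from the spectrum of $A_0$ and have independent driving Brownian motions.

For each $i$, use the same Brownian motions to drive a second solution from a fresh, independent GOE spectrum. The $M$ new solutions are independent, and each ends in a GOE spectrum. By (F3), w.o.p. the largest coordinates in every pair differ by at most $J^{-1/6}$.

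By Lemma 3.2, each new largest coordinate exceeds $2\sqrt J+(\theta t_J+1)J^{-1/6}$ with probability $\pi\ge J^{-(K-1)\theta^{3/2}/6-o(1)}$. The probability that none does is at most $e^{-M\pi}$, and $M\pi$ is at least a positive power of $J$. $\square$

**LEMMA 5.2.** *Fix $\rho_0<1$. Let $c,c'$ be unit vectors with $\rho=(c^Tc')^2\le\rho_0$, and let $b,b'$ be unit eigenvectors for the largest eigenvalues of $W(c),W(c')$. Then $(b^Tb')^2\le CJ^{-3/4}$ w.o.p., uniformly in $c,c'$.*

*Proof.* Write $W(c')=\rho W(c)+\sigma A$, where $\sigma^2=1-\rho^2$ and $A$ is a GOE matrix independent of $W(c)$. In a suitable orthonormal basis starting with $b$,

$$W(c')=\begin{bmatrix}w&\sigma g^T\\ \sigma g&\operatorname{diag}(\mu_1,\dots,\mu_{J-1})\end{bmatrix},\qquad\mu_1\ge\dots\ge\mu_{J-1},$$

where $g$ is standard Gaussian. Put $\mu=\lambda_1(W(c'))$ and $\alpha=b^Tb'$. Almost surely $\mu>\mu_1$, and the eigenvector equation gives

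$$\mu-w=\sigma^2\sum_j\frac{g_j^2}{\mu-\mu_j},\qquad\alpha^{-2}=1+\sigma^2\sum_j\frac{g_j^2}{(\mu-\mu_j)^2}. \tag{5.1}$$

The estimates below hold w.o.p. By (F2), $\mu-w=(2-2\rho+o(1))\sqrt J$. Let $k=\lceil J^{1/4}\rceil$. For $j>k$, the numbers $\sqrt J(2-x_j)$ are bounded away from zero. Interlacing and (F2) thus give $\mu-\mu_j\ge(1-o(1))\sqrt J(2-x_j)$.

The semicircle integral of $1/(2-x)$ equals 1. So the weights $1/(\sqrt J(2-x_j))$, $j>k$, are bounded and have sum at most $\sqrt J$. By Bernstein's inequality,

$$\sum_{j>k}\frac{g_j^2}{\mu-\mu_j}\le(1+o(1))\sqrt J.$$

Since $2-2\rho-\sigma^2=(1-\rho)^2$, it follows from (5.1) and the Cauchy–Schwarz inequality that

$$\big((1-\rho)^2-o(1)\big)\sqrt J\le\sigma^2\sum_{j\le k}\frac{g_j^2}{\mu-\mu_j}\le\frac1{|\alpha|}\Big(\sum_{j\le k}g_j^2\Big)^{1/2}\le\frac{\sqrt{2k}}{|\alpha|}.\qquad\square$$

**PROPOSITION 5.3.** *For fixed $0<\theta<1$, w.o.p. $\Phi_R\ge R(2\sqrt J+\theta t_JJ^{-1/6})$.*

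*Proof.* Choose $R$ small open caps on the sphere around pairwise nonproportional vectors, and choose $\theta'\in(\theta,1)$. By Lemma 5.1, w.o.p. the finite set in the $h$th cap contains a vector $c_h$ with

$$\mu_h=\lambda_1(W(c_h))\ge2\sqrt J+\theta't_JJ^{-1/6}.$$

Lemma 5.2 and a union bound over the finite sets show that the corresponding unit eigenvectors $b_h$ have inner products $O(J^{-3/8})$. Orthonormalizing them gives $\tilde b_h=b_h+v_h$ with $\|v_h\|^2\le CJ^{-3/4}$. As $b_h$ is an eigenvector,

$$\mu_h-\tilde b_h^TW(c_h)\tilde b_h=v_h^T(\mu_hI_J-W(c_h))v_h\le CJ^{-1/4}.$$

The vectors $c_h\otimes\tilde b_h$ are orthonormal, and the projector onto their span has the required value. $\square$

*Proof of Theorem 2.2.* Couple $\widetilde W$ and $W$ as in Lemma 3.1. W.o.p., both $\operatorname{tr}(\widetilde W\widehat\Pi)$ and $\operatorname{tr}(W\widehat\Pi)$ are within $CJ^{-1/6}$ of $\Phi_R$. Since $t_J\to\infty$, Proposition 5.3 shows that, for each $0<\theta<1$, w.o.p.

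$$\operatorname{tr}(W\widehat\Pi)\ge R(2\sqrt J+\theta t_JJ^{-1/6}).$$

If $\nu(\underline X)\le R-q$, then $\Phi_{R-q}$ reaches this level as well. By Proposition 4.3, this has probability at most

$$J^{(K-1)(R-q-R\theta^{3/2})/6+o(1)}.$$

Letting $\theta\uparrow1$ and using Lemma 2.1 gives (i). Statement (ii) follows from (3.1), Proposition 5.3, and Proposition 4.3 with $n=R$ and $\theta>1$. $\square$

## 6. Every Jordan form occurs

In this section $K=2$. We prove Theorem 2.3 in two steps. First, we give the first slice $R$ unusually large singular values and set a bounded number of entries of $W$ to zero. The optimal projector is then supported in the first slice. Second, we give these entries small values that move the optimum to the desired Jordan form.

### 6.1. An optimal solution supported in one slice

We need the following version of Pitt's correlation inequality [15].

**LEMMA 6.1.** *Let $A$ be a GOE matrix, and let $f,g$ be square integrable functions of $A$ that are nonincreasing in the positive semidefinite order. Then $\mathbb E(fg)\ge\mathbb Ef\,\mathbb Eg$.*

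*Proof.* Let $f_t,g_t$ be the images of $f,g$ under the Ornstein–Uhlenbeck semigroup. They are nonincreasing, so their gradients are negative semidefinite matrices. The covariance of $f$ and $g$ is a positive multiple of $\int_0^\infty\mathbb E\operatorname{tr}(\nabla f_t\nabla g_t)\,dt\ge0$. $\square$

Let $W_{kl}$ be the $J\times J$ blocks of $W$, and put $J'=J-R$. A change of orthonormal basis of $\mathbb R^J$ preserves $\mathcal D$ and the Jordan forms. We may therefore assume that

$$W_{11}=\operatorname{diag}(\Lambda,A),$$

where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_R)$ contains the $R$ largest eigenvalues and the law of $A$ is orthogonally invariant. The blocks $W_{21}$ and $W_{22}$ keep their distributions and remain independent of $W_{11}$. By the joint density of GOE eigenvalues, the density of $A$ given $\Lambda$, relative to the GOE of order $J'$, is proportional to

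$$\mathbf 1\{A\prec\lambda_RI_{J'}\}\prod_{h=1}^R\det(\lambda_hI_{J'}-A). \tag{6.1}$$

Let $S$ and $S'$ be the leading $R\times R$ blocks of $W_{21}$ and $W_{22}$. Let $W_*$ be obtained from $W$ by replacing $S$, $S^T$, and $S'$ by zero. Then $(S,S')$ is independent of $W_*$. Let $\Pi_0$ be the projector onto the first $R$ coordinates of $\mathbb R^{2J}$.

**PROPOSITION 6.2.** *With probability at least $J^{-C}$, every $\Pi$ of the form (3.2), with an arbitrary core, satisfies*

$$\operatorname{tr}(W_*\Pi)\le\operatorname{tr}(W_*\Pi_0)-J^{-1}\|\Pi-\Pi_0\|^2. \tag{6.2}$$

*Proof.* Let $W'$ consist of the trailing $J'\times J'$ blocks of the $W_{kl}$. Let $H_{kl}$ be the lower left $J'\times R$ block of $W_{kl}$. Then $H_{11}=0$, and $H=[H_{12}|H_{21}|H_{22}]$ is standard Gaussian.

Consider the event of Proposition 4.2 for $(W',H)$, with $a=1$ and with $J'$ in place of $J$, also in the definition of $\beta$. Its indicator is nonincreasing in $A$, and so is (6.1). By Lemma 6.1, its probability given $\Lambda$ is at least $1/2$. Put $\ell=2\cosh(2\beta)$. By Lemma 3.2, with probability at least $J^{-C}$ this event holds together with

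$$\lambda_R\ge\sqrt{J'}\,\big(\ell+(C_0+2)\beta^2\big). \tag{6.3}$$

We show that these two conditions imply (6.2). Split $U$ into its first $R$ rows $U_1$ and the remaining rows $U_2$. Put

$$F=U_1^TU_1,\qquad E=U_2^TU_2=I_R-F,\qquad P_{kl}=\Gamma_k\Gamma_l^T,\qquad P=P_{11}.$$

Let $L$ consist of the blocks $U_1P_{lk}$, stacked for $(k,l)=(1,2),(2,1),(2,2)$. With $Y_2=Y(U_2,\Gamma)$, we have

$$\operatorname{tr}(W_*\Pi)=\operatorname{tr}(\Lambda U_1PU_1^T)+\operatorname{tr}(Y_2^TW'Y_2)+2\langle HL,U_2\rangle. \tag{6.4}$$

Since $\sum_{k,l}P_{kl}P_{lk}=\Sigma$, the quantities in (4.2) for $(U_2,\Gamma,L)$ are

$$V=\Sigma-PFP,\qquad\|L\|^2=\operatorname{tr}\big(F(\Sigma-P^2)\big).$$

For positive definite $M$, we have $2\|V^{1/2}E^{1/2}\|_*\le\operatorname{tr}(VM)+\operatorname{tr}(EM^{-1})$. Suppose that $\Sigma$ is nonsingular, and take $M=e^{-2\beta}T^{-1}$ with $T=I_R$ or $T=\Sigma$. In both cases $\operatorname{tr}T=\operatorname{tr}(\Sigma T^{-1})=R$. Expanding gives

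$$\ell\operatorname{tr}(FP)+\operatorname{tr}(VM)+\operatorname{tr}(EM^{-1})=R\ell-2\sinh(2\beta)\operatorname{tr}\big(F(T-P)\big)-e^{-2\beta}\operatorname{tr}\big(F(T-P)T^{-1}(T-P)\big).$$

Drop the last term, which is nonpositive, and average over the two choices of $T$. Since $I_R+\Sigma-2P=(\Sigma-P^2)+(I_R-P)^2$, we obtain

$$\ell\operatorname{tr}(FP)+2\|V^{1/2}E^{1/2}\|_*\le R\ell-2\beta\|L\|^2. \tag{6.5}$$

By continuity, (6.5) also holds for singular $\Sigma$. For large $J$, the terms in $\|L\|^2$ from (4.2) and (6.5) have a nonpositive sum. Thus (6.4) yields

$$\operatorname{tr}(W_*\Pi)\le\operatorname{tr}\Lambda-\operatorname{tr}\big((\Lambda-\ell\sqrt{J'}I_R)(I_R-U_1PU_1^T)\big)+C_0\beta^2\sqrt{J'}\operatorname{tr}E.$$

As $P\preceq I_R$, the matrix $I_R-U_1PU_1^T$ is positive semidefinite. Its trace equals $\|\Pi-\Pi_0\|^2/2$ and is at least $\operatorname{tr}E$. By (6.3),

$$\operatorname{tr}(W_*\Pi)\le\operatorname{tr}\Lambda-\beta^2\sqrt{J'}\,\|\Pi-\Pi_0\|^2.$$

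Finally, $\operatorname{tr}\Lambda=\operatorname{tr}(W_*\Pi_0)$ and $\beta^2\sqrt{J'}\ge J^{-1}$. $\square$

### 6.2. Moving the optimal solution to a given Jordan form

Let $\mathcal N$ be the cone of real $R\times R$ matrices with only real eigenvalues. Fix $N_0\in\mathcal N$ with $n$ distinct eigenvalues and one Jordan block for each, of sizes $m_1,\dots,m_n$. The next lemma says that this structure can persist at an optimum. Burke, Lewis, and Overton [4] studied the same phenomenon for the spectral abscissa.

**LEMMA 6.3.** *There are a matrix $E_0$ and a number $\eta>0$ with the following properties.*

(i) *$\langle E_0,N-N_0\rangle\le C\|N-N_0\|^2$ for all $N\in\mathcal N$.*

(ii) *Let $N\in\mathcal N$, $\|N-N_0\|\le\eta$, and $\|E-E_0\|\le\eta$. If $N$ does not have the Jordan structure of $N_0$, then there is a smooth curve $N(t)\in\mathcal N$, for small $t\ge0$, with $N(0)=N$ and $\langle E,N'(0)\rangle>0$.*

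*Proof.* Near $N_0$, the characteristic polynomial factors smoothly as $\prod_jp_j(x-\mu_j)$, where

$$p_j(x)=x^{m_j}+\sum_{i=2}^{m_j}a_{ji}x^{m_j-i}.$$

Since $N_0$ is nonderogatory, so are all nearby matrices, and the map to the characteristic polynomial is a submersion there. Hence, the $\mu_j$ and $a_{ji}$ can be completed to local coordinates.

Put $\psi=\sum_{j:\,m_j\ge2}a_{j2}$ and $E_0=\nabla\psi(N_0)$. The sum of the squares of all roots of the $p_j$ is $-2\psi$. On $\mathcal N$ we therefore have $\psi\le0$ and $|a_{ji}|\le C|\psi|^{i/2}$. Moreover, $\psi=0$ exactly when $N$ has the Jordan structure of $N_0$. Statement (i) follows from Taylor's formula near $N_0$, and it is trivial away from $N_0$.

For (ii), replace $a_{ji}$ by $(1-t)^ia_{ji}$ and keep the other coordinates fixed. This multiplies the roots of each $p_j$ by $1-t$, so the curve stays in $\mathcal N$. We have $\|N'(0)\|\le C|\psi|$ and $\langle\nabla\psi(N),N'(0)\rangle=2|\psi|$. Thus $\langle E,N'(0)\rangle\ge(2-C\eta)|\psi|>0$ for small $\eta$. $\square$

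*Proof of Theorem 2.3.* We first consider the maximizers of $\operatorname{tr}(W\Pi)$ over $\mathcal D$. Assume (6.2) and $\|W_*\|\le CJ$. The second condition holds w.o.p., so together they have probability at least $J^{-C}$.

For $z=(B,N)\in\mathbb R^{J'\times R}\times\mathbb R^{R\times R}$, let $\Pi(z)$ be the projector onto the column space of

$$\begin{bmatrix}I_R\\ B\\ N\\ BN\end{bmatrix}.$$

Each $\Pi(z)$ has the form (3.2). Conversely, a projector (3.2) near $\Pi_0$ equals $\Pi(z)$ with $B=U_2U_1^{-1}$ and $N=U_1\Gamma_2\Gamma_1^{-1}U_1^{-1}$, and then $\|z\|\le C\|\Pi-\Pi_0\|$. It belongs to $\mathcal D$ if and only if $N\in\mathcal N$. Indeed, a triangular core gives real eigenvalues, and a real eigenbasis of $N$ gives a basis of Kronecker products. Matrices with such an eigenbasis are dense in $\mathcal N$.

The first three derivatives of $\Pi(z)$ are bounded for $\|z\|\le1$, uniformly in $J$, and $\|\Pi(z)-\Pi_0\|^2=2\|z\|^2+O(\|z\|^3)$. By (6.2), the function $\operatorname{tr}(W_*\Pi(z))$ has gradient zero at $z=0$. Its Hessian there is $-Q$, where the eigenvalues of $Q$ lie in $[J^{-1},CJ]$. The gradient of $\operatorname{tr}((W-W_*)\Pi(z))$ at zero is $(0,2S)$.

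Choose $z_0=(B_0,N_0)$ such that the first component of $Qz_0$ vanishes, and define $S_0$ by

$$(0,2S_0)=Qz_0+J^{-2}(0,E_0).$$

Then $\|z_0\|\le CJ^2$ and $\|S_0\|\le CJ^3$. Put $\varepsilon=J^{-40}$. Given $W_*$, the event

$$\|S-\varepsilon S_0\|+\|S'\|\le\varepsilon J^{-20} \tag{6.6}$$

has probability at least $J^{-C}$, because it concerns at most $2R^2$ independent normal variables.

Assume (6.6), so that $\|W-W_*\|\le C\varepsilon J^3$. Comparing a maximizer $\Pi\in\mathcal D$ with $\Pi_0$ and using (6.2), we get

$$J^{-1}\|\Pi-\Pi_0\|^2\le\|W-W_*\|\,\|\Pi-\Pi_0\|.$$

Hence $\Pi=\Pi(\varepsilon z)$ with $\|z\|\le CJ^4$. On this ball, consider

$$g(z)=\varepsilon^{-2}\operatorname{tr}\big(W(\Pi(\varepsilon z)-\Pi_0)\big).$$

By Taylor's formula and (6.6), $g$ agrees with

$$g_0(z)=2\langle S_0,N\rangle-\tfrac12\langle z,Qz\rangle=g_0(z_0)-\tfrac12\langle z-z_0,Q(z-z_0)\rangle+J^{-2}\langle E_0,N-N_0\rangle$$

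up to $O(J^{-16})$, both in value and in gradient. By Lemma 6.3(i), $g_0(z)\le g_0(z_0)-\|z-z_0\|^2/(4J)$ whenever $N\in\mathcal N$. Since $z_0$ is feasible, the maximizer satisfies $\|z-z_0\|\le J^{-7}$. Consequently,

$$J^2\nabla_Ng(z)=E_0+O(J^{-4}).$$

If $N$ did not have the Jordan structure of $N_0$, then Lemma 6.3(ii) would give a feasible curve along which $g$ increases. We conclude that, with probability at least $J^{-C}$, every maximizer has $\Gamma_1$ nonsingular and $\Gamma_2\Gamma_1^{-1}$ of the required Jordan structure.

It remains to pass from $W$ to $\widetilde W$. The set of matrices of spectral norm at most $4\sqrt J$ has overwhelming probability under both laws, by (F2) and Lemma 3.1. At a matrix in this set with eigenvalues $y_1,\dots,y_{2J}$, the logarithm of the ratio of the two densities is a normalizing constant plus

$$\sum_i\Big[\frac{I-2J-1}2\log\Big(1+\frac{y_i}{\sqrt I}\Big)-\frac{\sqrt I\,y_i}2+\frac{y_i^2}4\Big]=O\Big(\frac{J^{5/2}}{\sqrt I}\Big).$$

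For $I\ge J^5$ this is $O(1)$. Since both laws give the set probability at least $1/2$, the normalizing constant is $O(1)$ too. The event above therefore has probability at least $J^{-C}$ for $\widetilde W$ as well. By section 3.1, the Jordan structure of $\Gamma_2\Gamma_1^{-1}$ is that of $T_2T_1^{-1}$. $\square$

## 7. Discussion

For tall Gaussian arrays and fixed $R$, the frequencies tabulated in [22] have a simple limit: all components are nondiverging. With two slices and $I\ge J^5$, the limit is approached only at a polynomial rate, and every grouping of the components retains polynomial probability. For $K\ge3$, not every array of the form (1.2) is a limit of rank-$R$ arrays. The triangular form is nevertheless enough for Theorem 2.2, because the upper bounds in section 4 hold for all triangular cores.

Three questions remain. First, the two sides of (2.1) do not match. We expect the exponent $1/6$ to be exact, but we have not proved this. Our lower bound loses powers of $J$ in (6.3) and (6.6).

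Second, we expect Theorem 2.2(i) to hold for all $I\ge J$. The condition $I\ge J^{7/3}$ enters only through Lemma 3.1. If one works with $Z$ directly, the square in the proof of Lemma 4.1 becomes an inner product of two different matrices, which can be negative. Square slices thus seem to need another method.

Third, our results are asymptotic in $J$ with $R$ fixed, and they make no prediction at the sizes simulated in [22]. It would be interesting to know how fast $R$ must grow before diverging components become the rule.
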